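# PASSIVE AND SEQUENTIAL APPROXIMATION IN $L_q([0,1]^d)$ OF FUNCTIONS CONVEX IN OVERLAPPING GROUPS OF VARIABLES

Claude

*Autonomous unpublished manuscript*

***Summary.*** Take a family of groups of variables, which may overlap and which together contain all $d$ variables. We study the recovery in $L_q$, from $N$ values, of bounded Lipschitz functions on the cube that are convex in each group. Even for jointly convex functions the error cannot be of smaller order than $N^{-2/d}$. For every family and every $1\le q\le\infty$ we decide whether this order is attainable up to a factor $N^{o(1)}$. The answer depends only on the fractional covering number $\tau$ of the family. Passive algorithms attain the order if and only if $\tau\le d/q$, and sequential algorithms if and only if $\tau\le 2+d/q$. In all other cases a power of $N$ is lost. For functions convex in every $r$ of their variables we find the passive and the sequential exponent for all $q$. In the uniform norm, measuring always where the uncertainty is largest gives the error $O(N^{-2/d})$ if $\tau<2$, and $O(N^{-2/d}\log^2N)$ if $\tau=2$.

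**1. Definitions. Preliminaries.** Let $T=[0,1]^d$, with $d$ fixed. Let $\mathcal S$ be a family of nonempty subsets of $\{1,\dots,d\}$, called *groups*, whose union is $\{1,\dots,d\}$. A function is *convex in the group* $S$ if it is a convex function of $(t_l)_{l\in S}$ whenever the other variables are fixed. We may and do assume that every nonempty subset of a group is a group. With $\|\cdot\|$ the maximum norm, put

$$K=\{f:T\to[-1,1]\ :\ |f(t)-f(t')|\le\|t-t'\|,\ \ f\text{ is convex in every }S\in\mathcal S\}.$$

An $N$-step algorithm measures $f$ at no more than $N$ nodes. In a *passive* algorithm the nodes are fixed in advance. In a *sequential* one each node may depend on the values already found. The functions of $K$ that take the measured values form a *section* of $K$. As in Sonnevend [1], the global error is the largest $L_q$ diameter of a section that can arise. Its infima over passive and over sequential algorithms are denoted by $e_p(N)$ and $e_s(N)$. Only measurements are counted, not arithmetic operations.

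Sonnevend obtained a passive cubature formula of order $N^{-2/d}$ for convex functions, and suggested that sequential algorithms might reach this order in $L_\infty$ as well. For $d=2$ he reached $N^{-2/3}$ in [1], and $N^{-1}\log N$ in [2]. Both multivariate constructions of [1] work along one coordinate axis at a time. This suggests a question: *how much joint convexity does the order $N^{-2/d}$ need, for passive and for sequential algorithms?*

The earlier results known to us concern jointly convex functions. The order $N^{-2/d}$ is optimal for their integration [3]. Sequential refinement rules of optimal order are known for one variable [4], and for convex bodies with stronger measurements [5]. Recently Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel [6] proved that the passive error for Lipschitz convex functions is $N^{-\min\{2,\,1+d/q\}/d}$ up to logarithms, while tensor product grids give only $N^{-(1+1/q)/d}$.

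The *fractional covering number* of $\mathcal S$ is the common value of the dual linear programs

$$\tau=\min\Big\{\sum_S c_S:\ c_S\ge0,\ \sum_{S\ni l}c_S\ge1\ \ \forall l\Big\}=\max\Big\{\sum_l a_l:\ a_l\ge0,\ \sum_{l\in S}a_l\le1\ \ \forall S\Big\}.\tag{1}$$

We have $1\le\tau\le d$, and $\tau=1$ means joint convexity. Throughout, $r=d/\tau$.

**Theorem 1.** *Let $1\le q\le\infty$.*

(a) *If $\tau\le d/q$, then $e_p(N)=N^{-2/d+o(1)}$. Otherwise $e_p(N)\ge cN^{-2/d+\kappa}$ for some $c,\kappa>0$.*

(b) *If $\tau\le 2+d/q$, then $e_s(N)=N^{-2/d+o(1)}$. Otherwise $e_s(N)\ge cN^{-2/d+\kappa}$ for some $c,\kappa>0$.*

**Corollary 1.** *Let $r\in\{1,\dots,d\}$, and let the groups be all sets of at most $r$ variables, so that $\tau=d/r$. Then, with $1/0=\infty$,*

$$e_p(N)=N^{-\min\{2,\,1+r/q\}/d+o(1)},\qquad e_s(N)=N^{-\min\{2/d,\ (1+r/q)/(d-r)\}+o(1)}.$$

*If $q=\infty$ and $r\ne d/2$, then $e_s(N)\asymp N^{-1/\max\{d/2,\ d-r\}}$.*

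Both statements are obtained by combining Theorems 2–5 below. The two passive exponents of [6] are the ends $r=d$ and $r=1$ of this scale.

Fractional weights matter in Theorem 1. Let six variables correspond to the edges of a tetrahedron, and let the three edges at each vertex form a group. No two groups cover the variables, yet $\tau=2$, so sequential algorithms reach $N^{-1/3+o(1)}$ in $L_\infty$. For five variables with the cyclic groups $\{l,l+1\}$ we have $\tau=5/2$. The passive condition is then $q\le2$, and the sequential one is $q\le10$.

We fix some notation. Moving weight from a group to its subsets, we obtain optimal weights in (1) with $\sum_{S\ni l}c_S=1$ for every $l$. Then $\sum_S c_S\,\#S=d$. Let $\pi_S$ be the projection that forgets the variables in $S$. Let $|\cdot|$ denote Lebesgue measure of the appropriate dimension, a point having measure 1 in dimension 0. Each variable survives in projections of total weight $\tau-1$. Hence the weighted Loomis–Whitney inequality [7, 8] gives, for nonempty Borel sets $E\subset T$,

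$$|E|^{\tau-1}\le\prod_S|\pi_SE|^{c_S}.\tag{2}$$

Put $T_\sigma=[\sigma,1-\sigma]^d$. If $g$ has Lipschitz constant 2 and $\sigma\le1/4$, the homothety of $T$ onto $T_\sigma$ shows that

$$|\{g>\Delta+2\sigma\}|\le2^d\,|\{g>\Delta\}\cap T_\sigma|.\tag{3}$$

Positive constants $c,C$ may depend on $d$, $\mathcal S$, $q$ and on the parameters $k$, $L$ introduced below.

**2. Reduction of the Uncertainty.** Let $\varphi$ be convex on $[0,1]^m$, $m\le d$, with Lipschitz constant $L\ge1$, and let $0<\delta<1/2$. For an interior point $x$ consider the symmetric convex body

$$M(x)=\{u:\ x\pm u\in[0,1]^m,\ \ \varphi(x+u)+\varphi(x-u)-2\varphi(x)\le\delta\}.\tag{4}$$

This is the functional form of a Macbeath region. If $x\in[\delta,1-\delta]^m$, it contains all $u$ with $\|u\|\le\delta/(2L)$. Part (a) of the next lemma is a standard property of such regions. Part (c) is an integrated relative of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [9, Theorem 4.2], which also rests on polarity.

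**Lemma 1.** (a) *If $x'\in x+\frac12M(x)$, then $\frac14M(x)\subset M(x')\subset3M(x)$.*

(b) *Let $0<\lambda\le\frac12$ and let $B$ be a Borel set. The points $x$ for which $B$ fills more than the fraction $5^{-d}$ of $x+\lambda M(x)$ form a set of measure at most $C|B|$.*

(c) *We have* $\displaystyle\int_{[\delta,1-\delta]^m}|M(x)|^{-2}\,dx\le C\delta^{-m}$.

(d) *Let $R\subset M(x)$ be a symmetric convex body, let $\psi$ be convex on $x+R$, and let $\Delta\ge\delta$. Suppose that $|\psi-\varphi|\le\Delta$ on all of $x+R$ except a fraction at most $5^{-d}$. Then for $0<\eta\le\frac12$ and $u\in\eta R$,*

$$|(\psi-\varphi)(x+u)-(\psi-\varphi)(x)|\le17\eta\Delta.$$

*Proof.* While $x$ is fixed, we subtract from $\varphi$ and $\psi$ an affine function supporting $\varphi$ at $x$. Then $\varphi\ge0=\varphi(x)$, and $\varphi\le\lambda\delta$ on $x+\lambda M(x)$ for $\lambda\le1$. Note also that halving $u$ at least halves the second difference in (4).

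(a) If $w\in\frac12M(x)$, then $x'\pm w\in x+M(x)$. The second difference at $x'$ is then at most $2\delta$, so $w/2\in M(x')$. Conversely, let $w\in M(x')$. Then $\varphi(x'+w)+\varphi(x'-w)\le2\delta$. The point $x''=3x-2x'$ lies in $x+M(x)$, and $x\pm\frac23w=\frac23(x'\pm w)+\frac13x''$. Thus $\varphi(x+\frac23w)+\varphi(x-\frac23w)\le2\delta$, and $w/3\in M(x)$.

(b) By (a), $x'\in x+\lambda M(x)$ implies $x\in x'+4\lambda M(x')$ and $|M(x')|\le3^m|M(x)|$. By Fubini's theorem, the integral over $x$ of the fraction filled by $B$ is at most $12^m|B|$.

(c) We use two consequences of John's theorem. For a symmetric convex body $P$ with polar $P^\circ$ we have $c\le|P||P^\circ|\le C$. For any convex body $D$ we have $|D-D|\le C|D|$.

For $x\in[\delta,1-\delta]^m$ consider the convex set

$$D(x)=\{p:\ \varphi(y)\ge\varphi(x)+p\cdot(y-x)-\delta\ \text{ for all }y\in[0,1]^m\}.$$

In the normalization above, let $G=\{u: x+u\in[0,1]^m,\ \varphi(x+u)\le\delta\}$. Convexity along rays gives $\delta G^\circ\subset D(x)$. Also $G\cap(-G)\subset2M(x)$. Hence $D(x)-D(x)\supset\frac\delta2M(x)^\circ$, and $|D(x)|\ge c\delta^m/|M(x)|$. It remains to prove that $\int|D(x)|^2dx\le C\delta^m$.

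For the original $\varphi$, all the sets $D(x)$ lie in $[-L-1,L+1]^m$. Writing two points of $D(x)$ as $p\pm w$, we get

$$\int|D(x)|^2dx=2^m\int|Z_p|\,dp,\qquad Z_p=\{(x,w):\ p\pm w\in D(x)\}.$$

Let $X$ be the projection of $Z_p$ to the $x$ variable. Then $p\in D(x')$ for all $x'\in X$. Adding the defining inequalities of $D(x)$ and $D(x')$ gives $|w\cdot(x-x')|\le2\delta$ for $(x,w)\in Z_p$ and $x'\in X$. Consequently $Z_p\subset X\times4\delta P^\circ$, where $P=\operatorname{conv}(X-X)$. Since $|X|\le|P|$, we obtain $|Z_p|\le C\delta^m$, as required.

(d) Call $y\in x+R$ good if $|\psi(y)|\le2\Delta$. If $y\in x+\frac12R$, more than half of $y+\frac12R$ is good. So $y$ is the midpoint of two good points, and $\psi(y)\le2\Delta$. There is also a good point $y\in x+\frac14R$, whence $\psi(x)\ge2\psi(y)-\psi(2y-x)\ge-6\Delta$. Convexity now gives $|\psi(x+u)-\psi(x)|\le16\eta\Delta$, while $0\le\varphi(x+u)\le\eta\delta$. ∎

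For $\Sigma\subset K$ define the *uncertainty* $U$ and a pseudometric $\rho$ by

$$U(t)=\sup_{h,h'\in\Sigma}|h(t)-h'(t)|,\qquad \rho(t,t')=\sup_{h,h'\in\Sigma}|(h-h')(t)-(h-h')(t')|.$$

The function $U$ has Lipschitz constant 2, and $\rho(t,t')\le2\|t-t'\|$. The $L_q$ diameter of $\Sigma$ is at most $\|U\|_q$.

Fix an integer $k\ge1$ and put $J=d+k$. Let $\eta$ be sufficiently small and $\eta^k\le\delta\le\eta$. Let $f\in\Sigma$, and let $F$ be a function with Lipschitz constant $L$ such that $F-f$ is convex in every group. Let $M_S(t)\subset\mathbb R^S$ be the body (4) for the restriction of $F$ to the slice of $T$ through $t$ parallel to $\mathbb R^S$. It is contained in the corresponding body for $f$. Borel sets $W_0\subset W_1\subset\dots\subset T_\delta$ form a *chain* if

$$t+\tfrac12M_S(t)\subset W_{j+1}\qquad\text{for all }t\in W_j,\ S\in\mathcal S.$$

The next lemma shows how few nodes suffice to reduce the uncertainty by a factor of order $\eta$ outside a small set.

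**Lemma 2.** *Let $W_0,\dots,W_J$ be a chain, $\Delta\ge\delta$, $\Delta'\ge0$ and $V>0$. Let $A,B$ be Borel sets such that $|B|\le V$, $U\le\Delta$ on $W_J\setminus B$, and $U\le\Delta'$ on $W_J\setminus A$. Then there are a finite set $Y\subset T$ and a Borel set $B'$ with*

$$\#Y\le\frac{C\eta^{-2d^2}|A|}{\max\{\delta^{d/2}V^{\tau/2},\ \delta^d\}},\qquad|B'|\le CV,\tag{5}$$

*and with the following property. If $h,h'\in\Sigma$ and $|h-h'|\le\Delta'$ on $Y$, then $|h-h'|\le\Delta'+68J\eta\Delta$ on $W_0\setminus B'$.*

*Proof.* Let $B_0$ consist of $B$ and of all $t\in T_\delta$ with $|M_S(t)|<\delta^{\#S/2}V^{1/2}$ for some $S$. Obtain $B_{i+1}$ from $B_i$ by adding every $t\in T_\delta$ for which $B_i$ fills more than the fraction $5^{-d}$ of $t+\frac12M_S(t)$ or of $t+\frac\eta2M_S(t)$, for some $S$. Lemma 1(c) and (b), applied on each slice, give $|B_J|\le CV$. Put $B'=B_J$.

Fix $t^0\in W_0\setminus B'$ and consider the increasing sets

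$$E_j=\{t\in W_j\setminus B_{J-j}:\ \rho(t^0,t)\le34j\eta\Delta\},\qquad 0\le j\le J.$$

Let $t\in E_j$, $j<J$. Apply Lemma 1(d) to the slices of $f$ and of any $h\in\Sigma$, with $R=\frac12M_S(t)$. It gives $\rho(t,t+u)\le34\eta\Delta$ for $u\in\frac\eta2M_S(t)$. Since $t\notin B_{J-j}$, it follows that

$$E_{j+1}\text{ contains at least half of }t+\tfrac\eta2M_S(t)\qquad(t\in E_j,\ S\in\mathcal S).\tag{6}$$

Use (6) first for $S=\{1\},\dots,\{d\}$ in turn, starting from $t^0$. Fubini's theorem gives $|E_d|\ge c(\eta\delta)^d\ge c\eta^{(k+1)d}$. As $|E_{d+k}|\le1$, some $j$ with $d\le j<J$ satisfies

$$|E_{j+1}|\le C\eta^{-2d}|E_j|.$$

For this $j$, (6) and the definition of $B_0$ give

$$|E_{j+1}|\ge c\,\eta^{\#S}\delta^{\#S/2}V^{1/2}\,|\pi_SE_j|\qquad(S\in\mathcal S).$$

Raise these inequalities to the powers $c_S$, multiply them, and use (2):

$$|E_{j+1}|^\tau\ge c\,\eta^d\delta^{d/2}V^{\tau/2}|E_j|^{\tau-1}.$$

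Thus $|E_{j+1}|\ge c\eta^{2d^2}\delta^{d/2}V^{\tau/2}$. Put $\theta=34J\eta\Delta$. We have shown that for each $t^0\in W_0\setminus B'$ the ball $\{t\in W_J:\rho(t^0,t)\le\theta\}$ has measure at least $c\eta^{2d^2}\max\{\delta^{d/2}V^{\tau/2},\delta^d\}$.

Among the points of $W_0\setminus B'$ whose balls lie in $A$, choose a maximal set $Y$ with mutual $\rho$-distances greater than $2\theta$. The balls around the points of $Y$ are disjoint, which proves (5). Every point of $W_0\setminus B'$ is within $\rho$-distance $2\theta$ of a point of $Y$ or of $W_J\setminus A$. At all such points $|h-h'|\le\Delta'$. ∎

**3. Passive $N$-step Algorithms.**

**Theorem 2.** *For every $\mathcal S$ and $1\le q\le\infty$, $\ e_p(N)\le N^{-\min\{2,\,1+r/q\}/d+o(1)}$.*

For jointly convex functions one can use nodes that meet all large convex sets. In our case the sets to be met need not be convex. We show instead that they have short descriptions, and then argue as in the theory of sample compression [10].

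**Lemma 3.** *Fix $k$. Let $\delta=\eta^k$ be sufficiently small, $\delta^d\le V\le1$, and $N\ge\eta^{-4d^2}\delta^{-d/2}V^{-\tau/2}$. There are $N$ nodes such that any $f,f_1\in K$ which agree at these nodes satisfy $|\{f_1-f>C\delta\}|\le CV$.*

*Proof.* Fix a product grid in $T$ with $O(\delta^{-d})$ points, such that every point of $T$ is within $\delta/2$ of the grid. A *record* of a pair $(f,f_1)$ is a finite list of entries. Each entry names one of the two functions and a grid point, and gives the integer part of $\delta^{-1}$ times the value of that function there. For small $\delta$ there are at most $\delta^{-(d+2)\nu}$ records with $\nu$ entries.

To a record we attach the relatively open set

$$Z=\{t\in T:\ \inf\,(h_1(t)-h(t))>0\},$$

where the infimum is over all pairs $(h,h_1)\in K^2$ having this record. Call a record with $\nu\ge1$ entries *large* if $N|Z|\ge(d+3)\nu\log(1/\delta)$. Independent uniform nodes all miss the set $Z$ of a given large record with probability at most $\delta^{(d+3)\nu}$. Since $\sum_{\nu\ge1}\delta^\nu<1$, there are $N$ nodes that meet $Z$ for every large record. Fix such nodes. Two functions that agree at them cannot have a large record.

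Let $f,f_1$ agree at the nodes, and put $g=f_1-f$ and $\Lambda=k(k+1)J$. Define

$$F=f+f_1+\sum_{i=11}^{\Lambda+11}\max\{f,\ f_1-i\delta\},\qquad W_j=\{t\in T_{2^{\Lambda-j}\delta}:\ g(t)\ge(\Lambda+11-j)\delta\}\quad(0\le j\le\Lambda).$$

Every summand of $F$ is convex in every group, and we may take $L=\Lambda+3$.

The $W_j$ form a chain. Indeed, a step in $\frac12M_S(t)$ at most halves the distance to each face of $T$. Moreover, let $g(t)\ge i\delta$ and $u\in M_S(t)$. The second difference of $\max\{f,f_1-i\delta\}$ at $t$ is at most $\delta$, so

$$\delta\ \ge\ f(t+u)+\big(f_1(t-u)-i\delta\big)-2\big(f_1(t)-i\delta\big)\ \ge\ i\delta-g(t+u).$$

The last inequality uses the convexity of $f_1$ in $S$. Hence $g(t+u)\ge(i-1)\delta$.

By (3) it suffices to prove $|W_0|\le V$. Suppose that $|W_0|>V\ge\eta^{kd}$. Then there is $j\le\Lambda-(k+1)J$ with

$$|W_{j+(k+1)J}|\le\eta^{-d}w,\qquad w:=|W_j|>V.$$

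We construct a large record by applying Lemma 2 successively $k+1$ times, descending from $W_{j+(k+1)J}$ to $W_j$ by $J$ indices at a time. Each time we take $A=W_{j+(k+1)J}$ and $\Delta'=2\delta$. We start with $\Sigma=K$, $\Delta=2$, $B=\emptyset$, and with $c_0w$ in the role of $V$. After each application we record $f$ at the grid points nearest to the points of $Y$. We then keep in $\Sigma$ only the functions that have these entries. Any two of them differ by at most $2\delta$ on $Y$.

Each application replaces $\Delta$ by $2\delta+68J\eta\Delta$ and multiplies the bound for $|B|$ by a constant. For small $\eta$ the final $\Delta$ is at most

$$4\delta+2(68J\eta)^{k+1}\le5\delta.$$

For a small constant $c_0$ the final exceptional set has measure at most $w/4$. Now do the same for $f_1$, using the same $F$ and the same chain.

Outside the two exceptional sets, every pair $(h,h_1)$ with the resulting record satisfies $h_1-h\ge g-10\delta\ge\delta$ on $W_j$. Thus $|Z|\ge w/2$, and in particular the record is not empty. By (5) its number of entries is

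$$\nu\le C\eta^{-2d^2-d}\,w\,\delta^{-d/2}V^{-\tau/2}.$$

Therefore $N|Z|\ge c\nu/\eta$. For small $\delta$ the record is large, a contradiction. ∎

*Proof of Theorem 2.* Let $n$ be large. For each dyadic $\delta\in[n^{-2/d},n^{-1/d}]$ take the nodes of Lemma 3 with

$$V=V(\delta)=(n\delta^{d/2})^{-2/\tau}\in[\delta^r,1].$$

Add a uniform grid of $O(n)$ nodes. Altogether there are $O(n^{1+8d/k}\log n)$ nodes.

If $f$ and $f_1$ agree at all of them, then $|f-f_1|\le Cn^{-1/d}$ everywhere, and $|\{|f-f_1|>C\delta\}|\le CV(\delta)$ for each of these $\delta$. The quantity $\delta V(\delta)^{1/q}$ is a constant multiple of a power of $\delta$, so it is largest at an end of the interval. Summing over the dyadic levels gives

$$\|f-f_1\|_q\le C\log n\cdot\max\{n^{-2/d},\ n^{-(1+r/q)/d}\}.$$

Since $k$ is arbitrary, the theorem follows. ∎

**4. Sequential Methods of Approximation.** A sequential algorithm knows where the uncertainty is still large. It can therefore use Lemma 2 with a small set $A$.

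**Theorem 3.** *For every $\mathcal S$ and $1\le q\le\infty$, $\ e_s(N)\le N^{-\min\{2/d,\ (1+r/q)/(d-r)\}+o(1)}$.*

*Proof.* Fix $k$, let $n$ be large, and define $\eta$ by $\eta^k=n^{-2/d}$. For integers $0\le i\le k$ and $0\le j\le kd+1$ put

$$\phi(i,j)=\min\{(id+j\tau)/2,\ id\}-j.$$

Call $(i,j)$ *admissible* if $\phi(i,j')\le kd/2$ for all $0\le j'\le j$. Decreasing $i$ or $j$ preserves admissibility. We go through the admissible pairs in order of increasing $i+j$, and ensure that the uncertainty of the current section $\Sigma$ satisfies

$$|\{U>C\eta^i\}|\le C\eta^j.\tag{7}$$

Further measurements cannot destroy (7). The constants grow from pair to pair, but the number of pairs is bounded in terms of $d$ and $k$.

If $i=0$ or $j=0$, nothing has to be done. Otherwise choose any $f\in\Sigma$ and apply Lemma 2 with

$$F=f,\quad\delta=\eta^i,\quad W_l=T_{2^{J-l}\delta},\quad\Delta=C\eta^{i-1},\quad\Delta'=C\eta^i,\quad V=C\eta^j.$$

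The set $B$ is supplied by (7) for $(i-1,j)$. The set $A$, with $|A|\le C\eta^{j-1}$, is supplied by (7) for $(i,j-1)$. Measure at the points of $Y$. Then Lemma 2 and (3) give (7) for $(i,j)$. By (5),

$$\#Y\le C\eta^{-2d^2-1}\eta^{-\phi(i,j)}\le C\eta^{-2d^2-1}n.$$

So the whole algorithm uses $n^{1+O(1/k)}$ nodes.

If $(i,kd+1)$ is admissible, then $U\le C\eta^i$ everywhere at the end. Indeed, a value exceeding the level in (7) by $2\eta^i$ would force $U$ to exceed that level on a set of measure at least $\eta^{id}$.

If $\tau\le2$, all pairs are admissible, so $U\le Cn^{-2/d}$. In this case the minimum in the theorem equals $2/d$.

Let $\tau>2$. Since $\phi(i,j)\le i(d-r)$, all $j$ are admissible when $\eta^i\ge n^{-1/(d-r)}$. Hence $U\le C\eta^{-1}n^{-1/(d-r)}$. For the remaining levels $\delta=\eta^i\in[n^{-2/d},n^{-1/(d-r)})$, the index $j=\lfloor(k-i)d/(\tau-2)\rfloor$ is admissible. So

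$$|\{U>C\delta\}|\le C\eta^{-1}V(\delta),\qquad V(\delta)=(n\delta^{d/2})^{-2/(\tau-2)}.$$

Here $V(\delta)=1$ at the lower end of the interval, and $V(\delta)=\delta^r$ at the upper end. Summing over the levels as before, we get

$$\|U\|_q\le C\eta^{-2}\max\{n^{-2/d},\ n^{-(1+r/q)/(d-r)}\}.$$

Again $k$ is arbitrary. ∎

For $q=\infty$ a simpler algorithm gives a more precise result. It is infinitely continuable in the sense of [1], that is, it does not use the value of $N$. It is a multivariate relative of the maximum error rule of [4].

**Algorithm 1.** At every step, measure at a point where the uncertainty of the current section is largest.

**Theorem 4.** *After $N\ge2$ steps the global error of Algorithm 1 in $L_\infty$ is at most*

$$CN^{-2/d}\ \ (\tau<2),\qquad CN^{-2/d}\log^2N\ \ (\tau=2),\qquad CN^{-1/(d-r)}\ \ (\tau>2).$$

*Proof.* Let $f$ be the measured function and $0<\Delta\le2$. We bound the number $P$ of steps at which the maximal uncertainty lies in $(\Delta/2,\Delta]$. Define $\rho$ by the set $\Sigma=\{h\in K:\|h-f\|_\infty\le\Delta\}$. At each such step, two functions of $\Sigma$ agree at all earlier nodes and differ by more than $\Delta/2$ at the new one. So these $P$ nodes have mutual $\rho$-distances greater than $\Delta/2$.

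Put $\delta=\Delta/32$, and move each of these nodes by at most $2\delta$ into $T_{2\delta}$. The mutual distances remain greater than $8\delta$. For a moved node $t^0$ and $\frac12\le\xi\le1$, let

$$E(\xi)=\{t\in T_{(2-\xi)\delta}:\ \rho(t^0,t)\le\xi\delta\}.$$

The sets $E(1)$ of different nodes are disjoint, and $|E(\frac12)|\ge(\delta/2)^d$. Form the bodies $M_S(t)$ from $F=f$, and put $\mu_S=\int_{E(1)}|M_S(t)|^{-2}dt$. By Lemma 1(c), the sum of the $\mu_S$ over the $P$ nodes is at most $C\delta^{-\#S}$.

Suppose that $\xi$ and $\eta>0$ satisfy $\xi+\eta\le1$ and

$$|E(\xi+\eta)|\le e\,|E(\xi)|.\tag{8}$$

For $t\in E(\xi)$, Lemma 1(d) gives $t+c\eta M_S(t)\subset E(\xi+\eta)$. By Lemma 1(a), the integral of $|M_S|^{-1}$ over this part of the slice is at least $c\eta^{\#S}$. Therefore

$$c\eta^{\#S}|\pi_SE(\xi)|\le\int_{E(\xi+\eta)}|M_S(t)|^{-1}dt\le\big(e\,|E(\xi)|\,\mu_S\big)^{1/2}.$$

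Together with (2) this yields

$$\prod_S\mu_S^{c_S/2}\ge c\,\eta^d\,|E(\xi)|^{\tau/2-1}.\tag{9}$$

If $\tau=2$, divide $[\frac12,1]$ into $\lceil d\log(2/\delta)\rceil$ equal parts. One of them satisfies (8). Summing (9) over the nodes by Hölder's inequality gives $P\le C\delta^{-d/2}\log^d(1/\delta)$.

If $\tau\ne2$, define the nonnegative monotone function

$$D(\xi)=\log\frac{|E(1)|}{|E(\xi)|}\quad(\tau<2),\qquad D(\xi)=\log\frac{|E(\xi)|}{(\delta/2)^d}\quad(\tau>2).$$

Start at $\xi=\frac12$ and put $\eta=\frac14(1+D(\xi))^{-2}$. If (8) fails, replace $\xi$ by $\xi+\eta$ and repeat. Successive values of $D$ differ by more than 1, so the steps $\eta$ sum to at most $\pi^2/24<\frac12$. The process stops because the measures are bounded.

At the final $\xi$ we have $\eta^de^{|\tau/2-1|D(\xi)}\ge c$. Thus (9) becomes

$$|E(1)|^{1-\tau/2}\prod_S\mu_S^{c_S/2}\ge c\quad(\tau<2),\qquad\prod_S\mu_S^{c_S/\tau}\ge c\,\delta^{d-2r}\quad(\tau>2).$$

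In each case the exponents on the left sum to 1. Hölder's inequality gives $P\le C\delta^{-d/2}$ and $P\le C\delta^{-(d-r)}$, respectively.

The maximal uncertainty never increases, so summation over dyadic $\Delta$ completes the proof. ∎

**5. Lower Bounds.**

**Theorem 5.** *Let $1\le q\le\infty$.*

(a) *For every $\mathcal S$, $\ e_p(N)\ge e_s(N)\ge cN^{-2/d}$.*

(b) *If $\tau>d/q$, then $e_p(N)\ge cN^{-2/d+\kappa}$ for some $\kappa>0$. If $\tau>2+d/q$, the same holds for $e_s(N)$.*

(c) *If the groups are all sets of at most $r$ variables, then $e_p(N)\ge cN^{-(1+r/q)/d}$. If moreover $r<d$, then $e_s(N)\ge cN^{-(1+r/q)/(d-r)}$.*

Put $Q=(0,1)^d$. Fix a nonzero $\beta\in C_c^\infty(Q)$ whose Hessian has operator norm at most 1. We use the usual argument with bumps in the following form.

**Lemma 4.** *Let $f$ be a function on $[-1,2]^d$. Let $\beta_1,\dots,\beta_P$ be supported in disjoint open boxes of volume $\omega$ contained in $Q$, with $\|\beta_i\|_q\ge\varepsilon\omega^{1/q}$. Suppose that all the functions $f+\sum_{i\in I}\beta_i$, $I\subset\{1,\dots,P\}$, are convex in every group, bounded by $L$ in absolute value, and have Lipschitz constant $L$. Then $c\varepsilon(P\omega)^{1/q}$ is a lower bound for $e_s(N)$ if $N\le P/2$, and for $e_p(N)$ if $N\le1/(2\omega)$.*

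*Proof.* Run a sequential algorithm on $f/L$. At least $P/2$ boxes contain no node. Adding their bumps gives a second function in the same section.

For a passive algorithm use the functions $f(2t-z)/(2L)$, with $z$ uniform in $T$, and the correspondingly moved bumps. The expected number of moved boxes that contain a node is at most $NP\omega\le P/2$. So for some $z$ at least $P/2$ boxes are free. ∎

For (b) we need a function whose curvature is increased in all the variables at once, at the rates $a_l$ from (1), on as large a set as possible. We obtain it by lamination of Hessians. This is a standard technique, applied to separately convex functions by Conti, Faraco, Maggi and Müller [11].

**Lemma 5.** *Let $(a_l)$ be optimal in (1), let $0<b<\gamma<1$, and put $H=I+b\operatorname{diag}(a_1,\dots,a_d)$. There is $\psi\in C_c^\infty(Q)$ such that $\frac12\sum t_l^2+\psi(t)$ is convex in every group and has Hessian $H$ on an open set $G\subset Q$ with $|G|>1-b/\gamma$.*

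*Proof.* Let $m=2^d$, and let $v_1,\dots,v_m$ be the vectors $(\pm\sqrt{a_1},\dots,\pm\sqrt{a_d})$, listed for all choices of signs. Then $m^{-1}\sum v_iv_i^{\mathsf T}=\operatorname{diag}(a_l)$. By (1), the projection of each $v_i$ to each $\mathbb R^S$ has Euclidean length at most 1. Put $H_i=I+\frac bm\sum_{j\le i}v_jv_j^{\mathsf T}$.

Choose a smooth 1-periodic function $\chi$ with $-\gamma\le\chi''\le b/m$, such that $\chi''=b/m$ on an open part of the period of measure greater than $1-b/(m\gamma)$. This is possible because the step function with values $b/m$ and $-\gamma$ and mean zero takes the first value on the fraction $\gamma/(\gamma+b/m)>1-b/(m\gamma)$.

Start with $\frac12\sum t_l^2$ and $G_0=Q$. Suppose that the current function is convex in every group and has Hessian $H_{i-1}$ on the open set $G_{i-1}$. Add to it

$$\zeta(t)\,\nu^{-2}\chi(\nu\,v_i\cdot t),$$

where $\zeta\in C_c^\infty(G_{i-1})$, $0\le\zeta\le1$, and $\zeta=1$ on an open set of nearly full measure in $G_{i-1}$. On $G_{i-1}$ the new Hessian is $H_{i-1}+\zeta\chi''v_iv_i^{\mathsf T}+O(1/\nu)$. Its restriction to any $\mathbb R^S$ is at least $(1-\gamma)I+O(1/\nu)$, which is positive definite for large $\nu$. For large $\nu$ the new Hessian also equals $H_i$ on an open set $G_i$ with $|G_i|>(1-b/(m\gamma))|G_{i-1}|$. Take $G=G_m$. ∎

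*Proof of Theorem 5.* (a) Take $f=\frac12\sum t_l^2$. Divide $Q$ into cubes of side $\delta\asymp N^{-1/d}$, and put a copy of $\delta^2\beta(\cdot/\delta)$ in each. Lemma 4 applies.

(b) Take $\psi,G,H$ from Lemma 5. For small $\theta$ the set $G$ contains $P\ge2$ disjoint translates of the box $\theta H^{-1/2}Q$, of total volume

$$\mu=P\omega>1-b/\gamma,\qquad\omega=\theta^d(\det H)^{-1/2}.$$

We also require $\theta\max_lH_{ll}^{1/2}\le\frac12$.

We construct functions $f_j$, convex in every group, whose Hessian equals $H^j$ on $P^j$ disjoint translates of $\theta^jH^{-j/2}Q$. Start with $f_0=\frac12\sum t_l^2$ and the box $Q$. In each box of generation $j$ introduce coordinates $w\in Q$ by $t=t^0+\theta^jH^{-j/2}w$. There $f_j$ equals $\frac12\theta^{2j}\sum w_l^2$ plus an affine function. Add $\theta^{2j}\psi(w)$ in each box to obtain $f_{j+1}$. Convexity in the groups is preserved because the change of coordinates is diagonal.

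The gradient of the added term is at most $C2^{-j}$. Hence the $f_j$ are uniformly bounded and uniformly Lipschitz on $[-1,2]^d$. To $f_j$ we may add the bumps $\theta^{2j}\beta(w)$ in any of its boxes. Lemma 4 therefore gives the lower bound $c(\theta^2\mu^{1/q})^j$. It holds for $e_p(N)$ when $N\le\omega^{-j}/2$, and for $e_s(N)$ when $N\le P^j/2$. Now

$$\theta^2\mu^{1/q}=\omega^{2/d}\,\Gamma_p=P^{-2/d}\,\Gamma_s,\qquad\Gamma_p=(\det H)^{1/d}\mu^{1/q},\quad\Gamma_s=(\det H)^{1/d}\mu^{2/d+1/q}.$$

Since $\log\det H=b\tau+O(b^2)$ and $\log\mu\ge-b/\gamma-O(b^2)$, we have

$$\log\Gamma_p\ge\frac bd\Big(\tau-\frac{d}{q\gamma}\Big)-O(b^2),\qquad\log\Gamma_s\ge\frac bd\Big(\tau-\frac{2+d/q}{\gamma}\Big)-O(b^2).$$

Under the respective hypothesis, choose $\gamma$ close to 1 and then $b$ small, so that $\Gamma_p>1$, respectively $\Gamma_s>1$. Take the least $j$ allowed for the given $N$. This proves (b), with $\kappa=\log\Gamma_p/\log(1/\omega)$, respectively $\kappa=\log\Gamma_s/\log P$.

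(c) Let $A$ be an $r\times d$ matrix all of whose $r\times r$ minors are nonzero, and let $z$ be the centre of $Q$. Put

$$f(t)=\big(\delta^2+\|A(t-z)\|_2^2\big)^{1/2}.$$

This function is convex, and it is bounded and Lipschitz on $[-1,2]^d$ uniformly in small $\delta$. There are $P\ge c\delta^{r-d}$ disjoint cubes of side $\delta$ in $Q$ within distance $C\delta$ of $z+\ker A$. On these cubes the Hessian of $f$, restricted to any $r$ variables, is at least $c\delta^{-1}I$. So we may add a copy of $c\delta\beta(\cdot/\delta)$ in any of them. Lemma 4 gives the lower bound $c\delta^{1+r/q}$ for $e_p(N)$ when $N\le\delta^{-d}/2$, and for $e_s(N)$ when $N\le c\delta^{r-d}$. ∎

The exponent in Theorem 2 equals $2/d$ exactly when $\tau\le d/q$, and the exponent in Theorem 3 equals $2/d$ exactly when $\tau\le2+d/q$. Thus Theorem 1 follows from Theorems 2, 3 and 5(a), (b). Corollary 1 follows from Theorems 2–4 and 5(a), (c).

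**Remark 1.** A rank-one convex function of an $m\times n$ matrix is convex in each row and in each column. These groups have $\tau=\min\{m,n\}$, and the proof of Theorem 5(a) uses only convex functions. So bounded Lipschitz rank-one convex functions on the cube can be recovered with the optimal error $N^{-2/(mn)+o(1)}$ whenever the corresponding condition of Theorem 1 holds. For $3\times3$ matrices it suffices that $q\le3$ in the passive case and $q\le9$ in the sequential case. We do not claim that these conditions are necessary for this smaller class.

**Remark 2.** For a general family $\mathcal S$ we have not determined the exact exponents beyond the two thresholds. We also do not know whether the logarithm in Theorem 4 is needed when $\tau=2$.
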